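# Entropy Flow for Markov Algorithms through Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy flow method bounds the generalization error of a learning algorithm by tracking the relative entropy between its law and a prior. Dupuis, Haddouche, Deligiannidis and Şimşekli (2025) extended the method to Poissonized Markov algorithms with an exact formula for the derivative of this entropy. Their proof establishes a Boltzmann equation for the density and then justifies differentiation under the integral sign. We give a shorter proof in which no density is differentiated. Freezing the logarithm in the entropy at a given time leaves a power series. The error is the relative entropy between the laws at two times, and data processing bounds it by the relative entropy between two Poisson distributions. We recover the entropy flow formula and the resulting generalization bounds, with the same constants and fewer assumptions. The differentiation step does not use the Markov property, so it also applies to algorithms whose output is perturbed.

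## 1 Introduction

A generalization bound compares the performance of a learned parameter on its training sample with its performance on new data. Let $\mu_z$ be a distribution on a data space $\mathcal Z$, let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a jointly measurable loss, and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. The quantity to control is

$$
G_S(w):=\int \ell(w,z)\,\mathrm d\mu_z(z)-\frac1n\sum_{i=1}^n\ell(w,z_i).
$$

We consider algorithms whose iterates $(X_k^S)_{k\in\mathbb N}$ form, given $S$, a Markov chain with kernel $P_S$. Examples are stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) with constant step size. PAC-Bayesian theory (McAllester, 1999; Alquier, 2024) reduces the problem to bounding the Kullback–Leibler (KL) divergence between the law of the output and a data-independent prior $\pi$.

**The entropy flow method.** For Langevin dynamics (Mou et al., 2018) and heavy-tailed dynamics (Dupuis and Şimşekli, 2024), this divergence is differentiated in time using a Fokker–Planck equation. Dupuis et al. (2025) treat a general kernel $P_S$ by running the chain on a Poisson clock. Let $\rho_t^S$ be the resulting law at time $t$, let $v_t:=\mathrm d\rho_t^S/\mathrm d\pi$, and let $P$ be a kernel that preserves $\pi$. Their main theorem is the identity

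$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t^S\|\pi)=\Delta_{P,P_S}(v_t)-\mathcal E_{\pi,P}(\log v_t,v_t).\tag{1}
$$

The first term compares $P_S$ with $P$, and the second is a Dirichlet form. Under a modified logarithmic Sobolev inequality (LSI), (1) gives a generalization bound in which the past is discounted exponentially.

Their proof, the only one we know in this generality, constructs a dual operator $P_S^\star$ on $\mathrm L^1(\pi)$ and establishes the Boltzmann equation $\partial_tv_t=(P_S^\star-I)v_t$. It then finds integrable envelopes, locally uniform in time, for the terms of $\partial_t(v_t\log v_t)$. Finally, it differentiates under the integral and returns from $P_S^\star$ to $P_S$ by duality.

**Related arguments.** When the reference measure is invariant for the process itself, entropy dissipation identities are classical. See Diaconis and Saloff-Coste (1996) for finite spaces, Karatzas et al. (2020) for countable spaces, and Basile and Benedetto (2025) for a proof by regularization on Polish spaces.

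Our ingredients are classical as well (Csiszár, 1975; Polyanskiy and Wu, 2025). The vanishing of relative entropy to first order underlies the "first law" of entanglement entropy (Blanco et al., 2013). Guo et al. (2005) differentiate mutual information by combining a chain rule with an estimate for small increments. In learning theory, Harel et al. (2025) combine a change of reference measure with data processing, using the stationary law of the algorithm as the intermediate measure. We use instead the law of the process at a nearby time, and we apply data processing to the Poisson clock.

### 1.1 Contributions

Our proof rests on the estimate

$$
0\le \mathrm{KL}(\rho_s^S\|\pi)-\int\log v_t\,\mathrm d\rho_s^S=\mathrm{KL}(\rho_s^S\|\rho_t^S)\le\frac{(s-t)^2}{t}.
$$

It shows that, at $s=t$, the entropy has the same derivative as the expectation of the *fixed* function $\log v_t$. That expectation is a power series in $s$. We obtain the following results.

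1. We differentiate the relative entropy of an arbitrary Poisson mixture, assuming only that it is finite (Proposition 5).
2. We deduce the entropy flow formula (Theorem 6) and both generic generalization bounds of Dupuis et al. (2025), with and without a modified LSI (Theorem 9). These proofs use no result of that paper. They import only textbook properties of the KL divergence.
3. We apply Proposition 5 to perturbed iterates and to SGLD.

**Organization of the paper.** Section 2 collects standard tools. Section 3 proves the main results, and Section 4 gives the two applications. The appendices prove the PAC-Bayesian inequality and the SGLD bound.

**Notation.** We write $\nu(f):=\int f\,\mathrm d\nu$. We set $\mathrm{KL}(\nu\|\pi):=\nu(\log(\mathrm d\nu/\mathrm d\pi))$ if $\nu\ll\pi$, and $+\infty$ otherwise. For positive $f$, we set $\mathrm{Ent}_\pi(f):=\pi(f\log f)-\pi(f)\log\pi(f)$.

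## 2 Technical Background

### 2.1 Markov kernels and relative entropy

A Markov kernel $K$ acts on measures by $\nu K:=\int K(x,\cdot)\,\mathrm d\nu(x)$ and on functions by $Kf(x):=\int f(y)K(x,\mathrm dy)$. By Fubini's theorem, $\nu(Kf)=(\nu K)(f)$ for $f\in\mathrm L^1(\nu K)$. The *data processing inequality* states that

$$
\mathrm{KL}(\nu K\|\rho K)\le\mathrm{KL}(\nu\|\rho)
$$

for every Markov kernel between two measurable spaces (Polyanskiy and Wu, 2025). We also need two standard consequences of the definition of the KL divergence.

**Lemma 1.** *Let $\nu,\rho,\pi$ be probability measures.*

*(i) If $\mathrm{KL}(\nu\|\pi)<\infty$ and $\rho$ has density $v$ with respect to $\pi$, then*

$$
\nu(\log v)=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\|\rho)\in[-\infty,\infty).\tag{2}
$$

*In particular, $\nu(\log v)\le\mathrm{KL}(\nu\|\pi)$, and $\log v\in\mathrm L^1(\nu)$ whenever $\mathrm{KL}(\nu\|\rho)<\infty$.*

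*(ii) If $\nu=\sum_kq_k\nu_k$ is a countable mixture of probability measures with weights $q_k>0$, then*

$$
\mathrm{KL}(\nu\|\pi)\le\sum_kq_k\mathrm{KL}(\nu_k\|\pi)\le\mathrm{KL}(\nu\|\pi)+\sum_kq_k\log\frac1{q_k}.\tag{3}
$$

**Proof.** Let $u:=\mathrm d\nu/\mathrm d\pi$ when this density exists. For (i), integrate $\log v=\log u-\log(u/v)$ against $\nu$. This is legitimate because $\log u\in\mathrm L^1(\nu)$ and the negative part of $\log(u/v)$ is at most $v/u\in\mathrm L^1(\nu)$.

The first inequality in (ii) is Jensen's inequality for $x\log x$. For the second, we may assume $\mathrm{KL}(\nu\|\pi)<\infty$. Since $q_k\nu_k\le\nu$, we have $\log(\mathrm d\nu_k/\mathrm d\pi)\le\log u+\log(1/q_k)$. Integrate against $q_k\nu_k$ and sum over $k$. ∎

### 2.2 Poissonization

Let $p_t(k):=e^{-t}t^k/k!$ be the Poisson distribution with mean $t$. To any sequence $(\mu_k)_{k\in\mathbb N}$ of probability measures we associate the mixtures

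$$
\rho_t:=\sum_{k\ge0}p_t(k)\mu_k,\qquad \rho_t^+:=\sum_{k\ge0}p_t(k)\mu_{k+1}.\tag{4}
$$

For a Markov algorithm started from $\mu_0$, we take $\mu_k:=\mu_0P_S^k$. Then $\rho_t=\rho_t^S$ is the law, given $S$, of the *Poissonized* iterate $Y_t^S:=X^S_{N_t}$, where $N$ is an independent Poisson process of intensity one. In this case $\rho_t^+=\rho_tP_S$. We drop the superscript $S$ when the dataset is fixed.

### 2.3 PAC-Bayesian bounds

For $\Sigma>0$, we call $\ell$ *$\Sigma^2$-subgaussian* if, with $Z\sim\mu_z$,

$$
\mathbb E\,e^{\theta(\ell(w,Z)-\mathbb E\ell(w,Z))}\le e^{\theta^2\Sigma^2/2}\qquad\text{for all }w\in\mathbb R^d,\ \theta\in\mathbb R.
$$

The following inequality is known (Dupuis and Şimşekli, 2024). Appendix A contains its short proof.

**Theorem 2.** *Let $\ell$ be $\Sigma^2$-subgaussian, let $\pi$ be independent of the data, and let $\zeta\in(0,1)$. There is a measurable set of datasets, of probability at least $1-\zeta$, on which every $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$ satisfies*

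$$
\rho(|G_S|)\le2\Sigma\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\log(3/\zeta)}{n}}.
$$

**Remark 3.** Dupuis et al. (2025) print the subgaussian condition for $\theta>0$ only. We read it in the usual two-sided sense, since an upper bound on $G_S$ concerns the lower tail of the loss.

## 3 Entropy Flow and Generalization without a Boltzmann Equation

We first state the assumptions, then prove (1), and finally integrate it in time.

### 3.1 Assumptions and notation

Fix a data-independent Markov kernel $P$ and a data-independent probability measure $\pi$ with $\pi P=\pi$. The *expansion term* and the *Dirichlet form* in (1) are

$$
\Delta_{P,P_S}(v):=\int v\,(P_S-P)(\log v)\,\mathrm d\pi,\qquad
\mathcal E_{\pi,P}(f,g):=\int g\,(I-P)f\,\mathrm d\pi.
$$

The original statement of (1) has $1+\log v_t$ in place of $\log v_t$. The two agree because $P_S-P$ and $I-P$ annihilate constants.

**Assumption 1.**

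- **(A.1)** $\mathrm{KL}(\mu_0\|\pi)<\infty$, and $\mathrm{KL}(\rho_t^SP_S\|\pi)<\infty$ for all $t>0$ and all $S$.
- **(A.2)** There is $c>0$ such that $v_0:=\mathrm d\mu_0/\mathrm d\pi\ge c$.

Both conditions are part of the compatibility condition of Dupuis et al. (2025, Assumption 1). Indeed, their $P_S^\star v_t$ is by definition the density of $\rho_t^SP_S$, so their hypothesis (H.2) says that $\mathrm{KL}(\rho_t^SP_S\|\pi)<\infty$. We do not need their continuity preservation hypothesis (H.1), nor the measurability of $S\mapsto\mathrm{KL}(\rho_t^S\|\pi)$.

For fixed $S$, write $H(t):=\mathrm{KL}(\rho_t\|\pi)$ and $h_k:=\mathrm{KL}(\mu_k\|\pi)$, and set

$$
M(t):=\sum_kp_t(k)h_k,\qquad M^+(t):=\sum_kp_t(k)h_{k+1}.
$$

**Lemma 4.** *Under (A.1), $M$ and $M^+$ are finite and continuous on $[0,\infty)$. Moreover, $H(t)\le M(t)$ and $\mathrm{KL}(\rho_tP_S\|\pi)\le M^+(t)$.*

**Proof.** A Poisson distribution has finite Shannon entropy. The second inequality in (3), applied to $\rho_t^+=\rho_tP_S$, therefore gives $M^+(t)<\infty$ for all $t>0$. Thus the power series $\sum_kh_{k+1}t^k/k!$ converges everywhere, and so does its primitive $\sum_kh_kt^k/k!$. The two bounds are the first inequality in (3). ∎

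### 3.2 The entropy flow

The next proposition is the core of the argument. It holds for any sequence $(\mu_k)$ on any measurable space.

**Proposition 5 (Derivative along a Poisson mixture).** *Define $\rho_t$ and $\rho_t^+$ by (4). Suppose that $H(t):=\mathrm{KL}(\rho_t\|\pi)$ is finite for all $t>0$, and let $v_t:=\mathrm d\rho_t/\mathrm d\pi$. Then, for all $t>0$, we have $\log v_t\in\mathrm L^1(\rho_t)\cap\mathrm L^1(\rho_t^+)$ and*

$$
H'(t)=\rho_t^+(\log v_t)-\rho_t(\log v_t).
$$

**Proof.** Fix $t>0$ and set $f:=\log v_t$. For $s>0$, data processing through the kernel $k\mapsto\mu_k$ gives

$$
\mathrm{KL}(\rho_s\|\rho_t)\le\mathrm{KL}(p_s\|p_t)=s\log\frac st-s+t\le\frac{(s-t)^2}{t},
$$

where the last step uses $\log x\le x-1$. By (2), we have $f\in\mathrm L^1(\rho_s)$ for every $s>0$, and

$$
H(s)=\rho_s(f)+\mathrm{KL}(\rho_s\|\rho_t)=e^{-s}\sum_{k\ge0}\mu_k(f)\frac{s^k}{k!}+O\big((s-t)^2\big).\tag{5}
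$$

The series $\sum_k\mu_k(|f|)s^k/k!=e^s\rho_s(|f|)$ converges for every $s>0$. Hence its derivative $e^s\rho_s^+(|f|)$ is finite, and the series in (5) has infinite radius of convergence. Differentiating (5) at $s=t$ gives $H'(t)=\rho_t^+(f)-\rho_t(f)$. ∎

The main theorem of Dupuis et al. (2025, Section 3.3) follows by adding and subtracting one term.

**Theorem 6 (Entropy flow).** *Under Assumption 1, for all $S$ and all $t>0$,*

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t^S\|\pi)=\Delta_{P,P_S}(v_t)-\mathcal E_{\pi,P}(\log v_t,v_t).
$$

*Both terms on the right are finite, and $\mathcal E_{\pi,P}(\log v_t,v_t)\ge0$.*

**Proof.** By Lemma 4, $H$ is finite. Let $f:=\log v_t$. Since $\rho_t\ge e^{-t}\mu_0$, we have $f\ge\log c-t$. Data processing and $\pi P=\pi$ give $\mathrm{KL}(\rho_tP\|\pi)\le H(t)$. By (2) and Lemma 4,

$$
\log c-t\le(\rho_tP)(f)\le H(t),\qquad \log c-t\le(\rho_tP_S)(f)\le M^+(t).\tag{6}
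$$

Thus $f$ is integrable under $\rho_t$, $\rho_tP$ and $\rho_tP_S$. Since $v_t\,\mathrm d\pi=\mathrm d\rho_t$ and $\rho_t(f)=H(t)$, we get

$$
\Delta_{P,P_S}(v_t)=(\rho_tP_S)(f)-(\rho_tP)(f),\qquad
\mathcal E_{\pi,P}(f,v_t)=\rho_t(f)-(\rho_tP)(f)\ge0.
$$

Their difference is $(\rho_tP_S)(f)-\rho_t(f)$, which equals $H'(t)$ by Proposition 5. ∎

**Remark 7 (Comparison with the original proof).** The bound on $\mathrm{KL}(\rho_s\|\rho_t)$ is used twice. Its finiteness gives the integrability of $\log v_t$ at all times $s$, and its quadratic order gives the derivative. It replaces the dual operator, the Boltzmann equation and the domination arguments of Dupuis et al. (2025, Appendices A.1 and A.4). Those domination arguments use the lower bound on $v_0$, whereas Proposition 5 does not.

### 3.3 Generalization bounds

We recall the functional inequality that produces the exponential discount (see Bobkov and Tetali, 2006).

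**Definition 8 (Modified LSI).** The pair $(\pi,P)$ satisfies a *modified $\gamma$-LSI* if $\mathcal E_{\pi,P}(\log v,v)\ge\gamma\,\mathrm{Ent}_\pi(v)$ for every positive $v$ with $v\log v\in\mathrm L^1(\pi)$.

The cases $\gamma=0$ and $\gamma>0$ below are the two generic bounds of Dupuis et al. (2025, Sections 3.3 and 3.4).

**Theorem 9 (Generalization bound).** *Suppose that Assumption 1 holds and that $\ell$ is $\Sigma^2$-subgaussian. Let $\gamma=0$, or let $\gamma>0$ be such that $(\pi,P)$ satisfies a modified $\gamma$-LSI. Let $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S$, simultaneously for all $T>0$,*

$$
\mathbb E[G_S(Y_T^S)\mid S]\le\frac{2\Sigma}{\sqrt n}\left\{\int_0^Te^{-\gamma(T-t)}\Delta_{P,P_S}(v_t)\,\mathrm dt+e^{-\gamma T}\mathrm{KL}(\mu_0\|\pi)+\log\frac3\zeta\right\}^{1/2}.
$$

**Proof.** Fix $S$ and $T$, and let $b(t):=\Delta_{P,P_S}(v_t)$. This function is measurable because $v_t=\sum_kp_t(k)\,\mathrm d\mu_k/\mathrm d\pi$ is jointly measurable in time and space. Since $\mathrm{Ent}_\pi(v_t)=H(t)$, Theorem 6 gives $H'+\gamma H\le b$ in both cases.

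By (6) and Lemma 4, $H$ and $H'$ are bounded on $(0,T]$. Hence $e^{\gamma t}H(t)$ is Lipschitz there, and $b$ is bounded below. For $0<\varepsilon<T$, integration gives

$$
e^{\gamma T}H(T)\le e^{\gamma\varepsilon}H(\varepsilon)+\int_\varepsilon^Te^{\gamma t}b(t)\,\mathrm dt.
$$

As $\varepsilon\to0$, we have $H(\varepsilon)\le M(\varepsilon)\to h_0$. Therefore

$$
H(T)\le e^{-\gamma T}\mathrm{KL}(\mu_0\|\pi)+\int_0^Te^{-\gamma(T-t)}b(t)\,\mathrm dt.\tag{7}
$$

Apply Theorem 2 with $\rho=\rho_T^S$. Its event does not depend on $\rho$, so the bound holds for all $T$ at once. ∎

## 4 Applications

The proofs of the main results do not depend on this section. We now use Proposition 5 in two settings for which Dupuis et al. (2025) develop separate arguments.

### 4.1 Algorithms with a perturbed output

Suppose that the final iterate is passed through a Markov kernel $Q$. The perturbed sequence need not be Markov. For SGD with Gaussian $Q$, Dupuis et al. (2025, Appendix C.2) therefore derive a perturbed Boltzmann equation, together with upper and lower bounds on the density.

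Proposition 5 applies directly to the sequence $(\mu_0P_S^kQ)_k$. If $\mathrm{KL}(\rho_t^SQ\|\pi)$ is finite for all $t>0$, it gives

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_t^SQ\|\pi)=\int(P_SQ-Q)(\log\bar v_t)\,\mathrm d\rho_t^S,\qquad \bar v_t:=\frac{\mathrm d(\rho_t^SQ)}{\mathrm d\pi}.
$$

For $Q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ and $\pi=\mathcal N(0,\sigma^2I_d)$, convexity gives $\mathrm{KL}(\rho_t^SQ\|\pi)\le\mathbb E[\|Y_t^S\|^2\mid S]/(2\sigma^2)$. Finite second moments are thus enough for this formula, and the initialization may be deterministic.

### 4.2 Stochastic gradient Langevin dynamics

Under (A.1), Proposition 5 and (2) give

$$
H'(t)\le\mathrm{KL}(\rho_tP_S\|\pi)-\mathrm{KL}(\rho_t\|\pi).\tag{8}
$$

Any bound on the change of entropy in one step therefore bounds the flow. Consider

$$
X^S_{k+1}=(1-\lambda\eta)X_k^S-\eta\,\widehat g_S(X_k^S,U_k)+\sigma\xi_k,
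$$

where $0<\lambda\eta<1$ and $\sigma>0$. The $\xi_k$ are standard Gaussian vectors and the $U_k$ are copies of a batch variable $U$, all independent. Let $a:=1-\lambda\eta$, and choose

$$
P(x,\cdot):=\mathcal N(ax,\sigma^2I_d),\qquad \pi:=\mathcal N\Big(0,\frac{\sigma^2}{1-a^2}I_d\Big).
$$

**Corollary 10 (Poissonized SGLD).** *Suppose that Assumption 1 holds and that $\ell$ is $\Sigma^2$-subgaussian. Then the bound of Theorem 9 holds with $\gamma=\lambda\eta$ and with $\Delta_{P,P_S}(v_t)$ replaced by*

$$
b(t):=\frac{\eta^2(2-\lambda\eta)}{2\sigma^2}\,\mathbb E\big[\|\widehat g_S(Y_t^S,U)\|^2\mid S\big],
$$

*where $U$ is independent of $(S,Y_t^S)$.*

This is the bound of Dupuis et al. (2025, Section 5.1), with the same constants. Their proof uses a semigroup interpolation and a reverse local LSI. The proof in Appendix B uses (8) and Nelson's hypercontractivity theorem, which we cite without proof.

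## 5 Conclusion and Future Work

The entropy flow formula for Poissonized algorithms follows from the regularity of the Poisson clock. Data processing transfers this regularity to the law of any algorithm, so the derivative can be read from a power series.

**Future work.** Our argument uses the fact that the remainder in (2) is itself a KL divergence. For a general $\Phi$-entropy, the remainder is a Bregman divergence, which need not satisfy data processing. It would be useful to know when a comparable quadratic estimate still holds.

## Appendix A. Omitted proof of Section 2

Both appendices use the Donsker–Varadhan formula (see Polyanskiy and Wu, 2025):

$$
\mathrm{KL}(\nu\|\pi)=\sup_g\{\nu(g)-\log\pi(e^g)\},
$$

where $g$ ranges over bounded measurable functions. By monotone convergence, $\nu(g)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^g)$ also holds for every measurable $g\ge0$.

**Proof (of Theorem 2).** Let $W_S(w):=\sqrt{n/2}\,G_S(w)/\Sigma$. By independence of the sample, $\mathbb E_Se^{\theta W_S(w)}\le e^{\theta^2/4}$ for all real $\theta$. With an independent $\xi\sim\mathcal N(0,1)$, Tonelli's theorem gives

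$$
\mathbb E_Se^{W_S(w)^2/2}=\mathbb E_\xi\mathbb E_Se^{\xi W_S(w)}\le\mathbb E_\xi e^{\xi^2/4}=\sqrt2\le3.
$$

Integrate over $w\sim\pi$ and apply Markov's inequality. The measurable event $\{\pi(e^{W_S^2/2})\le3/\zeta\}$ then has probability at least $1-\zeta$. On this event, the Jensen and Donsker–Varadhan inequalities give, for every $\rho$,

$$
\frac{n}{4\Sigma^2}\,\rho(|G_S|)^2\le\rho(W_S^2/2)\le\mathrm{KL}(\rho\|\pi)+\log\frac3\zeta.\qquad∎
$$

## Appendix B. Omitted proof of Section 4

For the pair $(\pi,P)$ of Section 4.2, the theorem of Nelson (1973) states that

$$
\|P\varphi\|_{\mathrm L^q(\pi)}\le\|\varphi\|_{\mathrm L^p(\pi)}\qquad\text{whenever }1<p\le q<\infty\text{ and }a^2\le\frac{p-1}{q-1}.
$$

We turn it into an entropy inequality by a known duality (Carlen and Cordero-Erausquin, 2009; Liu et al., 2017). Salez (2026) gives a closely related argument for the unperturbed case $P_S=P$.

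**Proof (of Corollary 10).** Take $p:=1+a$ and $q:=1+1/a$. Then Nelson's theorem applies, and $aq=p$. Let $D(x):=\mathrm{KL}(P_S(x,\cdot)\|P(x,\cdot))$. For a bounded measurable $g$, let $u:=P(e^{g/p})$. The Donsker–Varadhan inequality gives

$$
P_Sg\le pD+p\log u.
$$

For any probability measure $\nu$, the same inequality followed by Nelson's theorem gives

$$
p\,\nu(\log u)=a\,\nu(\log u^q)\le a\,\mathrm{KL}(\nu\|\pi)+a\log\pi(u^q)\le a\,\mathrm{KL}(\nu\|\pi)+\log\pi(e^g).
$$

Combining the two displays and taking the supremum of $(\nu P_S)(g)-\log\pi(e^g)$ over $g$, we obtain

$$
\mathrm{KL}(\nu P_S\|\pi)\le a\,\mathrm{KL}(\nu\|\pi)+(1+a)\,\nu(D).\tag{9}
$$

The measure $P_S(x,\cdot)$ is a mixture of translates of the Gaussian $P(x,\cdot)$. By convexity,

$$
D(x)\le\frac{\eta^2}{2\sigma^2}\,\mathbb E_U\|\widehat g_S(x,U)\|^2.
$$

Taking $\nu=\rho_t$ in (9) and using (8) yields $H'+\lambda\eta H\le b$. The integration in the proof of Theorem 9 now gives (7) for this $b$, and Theorem 2 concludes the proof. ∎
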